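# Regularity conditions for nonlinear compositions of maximal monotone operators of type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $T$ be maximal monotone operators of type (D) on Banach spaces $X$ and $Y$. We extend the maximality theorem for $S+A^*TA$ to nonlinear mappings $A=B+F$. Here $B$ is continuous and convex with respect to the functionals in the range of $T$, and $F$ has a locally Dini continuous derivative. Under a generalized interior point condition, imposed at every point of the nonempty feasible set, the composite operator is maximal monotone if and only if it is monotone. For $F=0$ monotonicity is automatic. In the class of all Banach spaces the Dini condition is optimal: for every concave modulus of continuity which violates it, the composite operator can have empty graph although all the other hypotheses hold.

**Key Words.** maximal monotone operator, type (D), Fitzpatrick function, nonlinear composition, Dini condition

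**AMS subject classification.** 47H05, 46N10, 49J53

## 1 Introduction

Let $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ be maximal monotone operators with Fitzpatrick functions $\varphi_S$ and $\varphi_T$, and let $A:X\to Y$ be linear and continuous. Boţ and Csetnek stated in [5, Theorem 6] that $S+A^*TA$ is maximal monotone whenever $X,Y$ are separable Asplund spaces and

$$0\in{}^{ic}\big(A(\operatorname{pr}_X\operatorname{dom}\varphi_S^*)-\operatorname{pr}_Y\operatorname{dom}\varphi_T^*\big).\tag{1}$$

In this generality the statement is false. Its proof uses the assertion that every maximal monotone operator on such a space satisfies an inequality which characterizes Gossez's type (D), and this assertion fails in $c_0$ (cf. [6]). Moreover, Yang [18] has disproved Rockafellar's sum conjecture in $c_0$; see also [4].

An assumption on the spaces or on the operators is therefore needed. Together with $0\in{}^{ic}(A(D(S))-D(T))$, each of the following is known to give maximality:

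(i) (cf. [12]): $X$ and $Y$ are reflexive;

(ii) (cf. [16]): both domains are closed and convex, or both graphs are linear;

(iii) (cf. [17, Theorem 16]): $S$ and $T$ are of type (D).

Item (iii) contains (i), remains true under (1), and is what the argument of [5] actually establishes. Results under the classical interior point condition can be found in [3, 19].

In all these theorems $A$ is linear. For nonlinear $A$ there are classical chain rules when $T$ is a subdifferential, both for cone-convex mappings (cf. [20, Theorem 2.8.10]) and for smooth ones (cf. [14, Chapter 10]). Their proofs work with the composite function, which has no counterpart for a general $T$.

In this paper we remove the linearity of $A$ from (iii), and hence from (i); the operators in (ii) are not treated. We admit the sum of a continuous cone-convex mapping and a mapping with locally Dini continuous derivative. The regularity condition is imposed on the partial linearizations of $A$ at the feasible points. It follows from (1) for linear $A$, and from a condition of Robinson's type [13] for smooth $A$. Under this condition, and for $S,T$ of type (D), Theorem 7 shows that the composite operator is maximal monotone as soon as it is monotone. We are not aware of such a result even in infinite-dimensional Hilbert spaces. Theorem 10 shows that, among concave moduli of continuity and in general Banach spaces, the Dini condition is the exact threshold.

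## 2 Preliminaries

All spaces are real Banach spaces, and $X$ is identified with its canonical image in $X^{**}$. The closed unit ball of $X$ is $\mathbb B_X$, and $c$ denotes the duality product, both on $X\times X^*$ and on $X^*\times X^{**}$. For a convex set $C$, the relation $0\in{}^{ic}C$ means that $\operatorname{cone}C:=\bigcup_{\lambda>0}\lambda C$ is a closed linear subspace. The normal cone operator of $C$ is $N_C$. The conjugate $h^*$ of a function $h$ on $X\times X^*$ is defined on $X^*\times X^{**}$; in (1) it is restricted to $X^*\times X$.

We write $G(S)$, $D(S)$ and $R(S)$ for the graph, the domain and the range of an operator $S$. A pair $(z,z^*)$ is *monotonically related* to $G(S)$ if $\langle a-z,a^*-z^*\rangle\ge0$ for all $(a,a^*)\in G(S)$. The *Fitzpatrick function* of $S$ is

$$\varphi_S(x,x^*)=\sup\{\langle x-a,a^*\rangle+\langle a,x^*\rangle:(a,a^*)\in G(S)\},$$

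and we put $\Pi_S:=\operatorname{pr}_X\operatorname{dom}\varphi_S$. If $S$ is maximal monotone, then $\varphi_S^*(x^*,x)\ge\varphi_S(x,x^*)\ge\langle x,x^*\rangle$, and each of the two functions equals $c$ exactly on $G(S)$ (cf. [7]).

A maximal monotone operator $S$ is of *type (D)* if

$$\inf_{(a,a^*)\in G(S)}\langle a^*-x^*,a-x^{**}\rangle\le0\quad\text{for all }(x^*,x^{**})\in X^*\times X^{**}.\tag{2}$$

This is Simons's condition (NI), which is equivalent to Gossez's definition by [11]. It holds for subdifferentials of proper, convex and lower semicontinuous functions, and for every maximal monotone operator on a reflexive space.

**Theorem 1** *(cf. [10], [15], [17, Sections 2 and 3])*

*(a) A maximal monotone operator $S$ is of type (D) if and only if $\varphi_S^*\ge c$ on $X^*\times X^{**}$.*

*(b) If $h$ is proper and convex on $X\times X^*$, $h\ge c$ and $h^*\ge c$, then $\{(x,x^*):h^*(x^*,x)=\langle x,x^*\rangle\}$ is the graph of a maximal monotone operator of type (D).*

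*(c) If $S$ is of type (D), then $\overline{D(S)}=\overline{\Pi_S}$, so this set is convex. Moreover, for all $(x,x^*)\in X\times X^*$ and $\rho,\nu>0$,*

$$\inf_{(a,a^*)\in G(S)}\left\{\frac{\|a-x\|^2}{2\rho^2}+\frac{\|a^*-x^*\|^2}{2\nu^2}+\frac{\langle a-x,a^*-x^*\rangle}{\rho\nu}\right\}=0.$$

*(d) If $S$ is of type (D) and $U$ is a closed ball whose interior meets $D(S)$, then $S+N_U$ is maximal monotone of type (D).*

We also need the fundamental duality theorem and the Robinson–Ursescu theorem.

**Theorem 2** *(cf. [20, Theorem 2.7.1 and Section 1.3]) Let $Z,W$ be Banach spaces.*

*(a) Let $\Phi$ be proper, convex and lower semicontinuous on $Z\times W$, with $0\in{}^{ic}(\operatorname{pr}_W\operatorname{dom}\Phi)$ and $m:=\inf\Phi(\cdot,0)$ finite. Then there is $w^*\in W^*$ such that $\Phi(z,w)\ge m+\langle w,w^*\rangle$ for all $(z,w)$.*

*(b) If a multifunction $Z\rightrightarrows W$ has closed convex graph and $0$ lies in the algebraic interior of its range, then it maps some bounded set onto a neighborhood of $0$.*

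## 3 Regularity conditions for nonlinear compositions

Throughout this section $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ are maximal monotone operators of type (D), and $A=B+F:X\to Y$, where:

- $B$ is *$T$-convex*, that is, $B$ is continuous and $y^*B:=y^*\circ B$ is convex for every $y^*\in R(T)$;
- $F$ is Fréchet differentiable and $F'$ is *locally Dini continuous*, that is, every point is the center of a ball on which $\|F'(x)-F'(x')\|\le\omega(\|x-x'\|)$ for some nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\int_0^1\omega(t)t^{-1}\,dt<\infty$.

For $y^*\in R(T)$ put $\partial(y^*A)(x):=\partial(y^*B)(x)+F'(x)^*y^*$. This is the Fréchet subdifferential of $y^*A$, so it does not depend on the decomposition of $A$. We study the operator

$$M:=S+A^{\#}TA,\qquad (A^{\#}TA)(x):=\bigcup_{y^*\in T(Ax)}\partial(y^*A)(x),$$

which is $S+A^*TA$ when $A$ is linear.

For $p\in X$, the partial linearization

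$$A_px:=Bx+F(p)+F'(p)(x-p)$$

is $T$-convex, and $(A_p^{\#}TA_p)(p)=(A^{\#}TA)(p)$. We define the feasible set $L$ and the subspace $E$ by

$$L:=\overline{D(S)}\cap A^{-1}\big(\overline{D(T)}\big),\qquad E:=\overline{\operatorname{lin}}\big(A(D(S))-D(T)\big).$$

The regularity condition is

$$L\ne\emptyset\quad\text{and}\quad\operatorname{cone}\big(A_p(\Pi_S)-\Pi_T\big)=E\ \text{ for every }p\in L.\tag{RC}$$

Two consequences of $T$-convexity will be used repeatedly. First, $(x,q,y^*)\mapsto\varphi_T(Bx+q,y^*)$ is convex and lower semicontinuous, being a supremum of continuous convex functions. In particular, $B(\Pi_S)-\Pi_T$ is convex. Second, $B^{\#}TB$ is monotone, because $w^*\in\partial(y^*B)(x)$ implies $\langle x-x',w^*\rangle\ge\langle Bx-Bx',y^*\rangle$.

**Lemma 3** *Let $\pi:Y\to Y/E$ be the quotient mapping. Then $\pi B$ is affine, and $A_px-y\in E$ for all $p,x\in\overline{D(S)}$ and $y\in\overline{D(T)}$.*

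**Proof.** By continuity, $Ax-y\in E$ for all such $x$ and $y$. Consider $k=tBx_1+(1-t)Bx_2-B(tx_1+(1-t)x_2)$, where $x_1,x_2\in X$ and $t\in[0,1]$. Every element of $R(T)$ is nonnegative at $k$. Hence $\varphi_T(b-k,b^*)\le\varphi_T(b,b^*)<\infty$ for $(b,b^*)\in G(T)$. Thus $b$ and $b-k$ belong to $\overline{D(T)}$, so $k\in E$, and $\pi B$ is affine.

Since $\pi A$ is constant on the convex set $\overline{D(S)}$, the mapping $\pi F$ is affine there. Consequently $\pi A_px=\pi Ax=\pi y$. ■

**Remark 1** *For $F=0$, condition (RC) is equivalent to*

$$0\in{}^{ic}\big(A(\Pi_S)-\Pi_T\big).\tag{3}$$

*Indeed, the set in (3) lies between $A(D(S))-D(T)$ and $E$, and $L\neq\emptyset$ if it contains $0$. For linear $A$, the set in (1) lies between $A(D(S))-D(T)$ and the set in (3), so (1) implies (RC).*

We first treat bounded convex compositions. As in [5, 17], we estimate the conjugate of a representative function. The role of the bi-adjoint of $A$ is taken over by the concave function $\alpha$ below.

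**Theorem 4** *Suppose that $A$ is $T$-convex, that (3) holds, and that $C:=\overline{D(S)}$ and $A(C)$ are bounded. Then $M$ is maximal monotone of type (D).*

**Proof.** The function $\psi(w^*,y^*):=\sup_{x\in C}\{\langle x,w^*\rangle-\langle Ax,y^*\rangle\}$ is finite, convex and Lipschitz on $X^*\times Y^*$. Define

$$h(x,x^*):=\inf_{u^*,y^*}\{\varphi_S(x,u^*)+\varphi_T(Ax,y^*)+\psi(x^*-u^*,y^*)\}.$$

This function is convex. Since $\Pi_S\subseteq C$, we have $h\ge c$, and $h$ is proper by (3).

Suppose that $\gamma:=h^*(x^*,x^{**})<\infty$, and put $\alpha(y^*):=\sup_{w^*}\{\langle w^*,x^{**}\rangle-\psi(w^*,y^*)\}$. Then

$$\gamma=\sup_{x,u^*,y^*}\{\langle x,x^*\rangle+\langle u^*,x^{**}\rangle+\alpha(y^*)-\varphi_S(x,u^*)-\varphi_T(Ax,y^*)\}.$$

So $\alpha$ is finite at some point. By the properties of $\psi$, it is finite everywhere, concave and Lipschitz. Hence

$$\Phi\big((x,u^*,y^*),(p,q)\big):=\varphi_S(x,u^*)+\varphi_T(A(x+p)+q,y^*)-\langle x,x^*\rangle-\langle u^*,x^{**}\rangle-\alpha(y^*)$$

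is proper, convex and lower semicontinuous, and $\inf\Phi(\cdot,(0,0))=-\gamma$.

Consider the convex cone generated by the projection of $\operatorname{dom}\Phi$ on the variables $(p,q)$. By Lemma 3 it is contained in the closed subspace $\{(p,q):\pi(q+Ap-A0)=0\}$. It contains $\{0\}\times E$ and, for every $p$, some pair $(p,q)$. Therefore it equals this subspace.

Theorem 2(a) gives $w^*\in X^*$ and $v^*\in Y^*$ with $\Phi\ge-\gamma+\langle p,w^*\rangle+\langle q,v^*\rangle$. Taking $x+p$ and $y=A(x+p)+q$ as independent variables, we obtain

$$\gamma\ge\varphi_S^*(x^*-w^*,x^{**})+(v^*A)^*(w^*)+\beta,\tag{4}$$

where

$$\beta:=\sup_{y,y^*}\{\langle y,v^*\rangle+\alpha(y^*)-\varphi_T(y,y^*)\}.$$

As $-\alpha$ is convex and continuous, Fenchel duality provides $y^{**}\in Y^{**}$ such that

$$\beta=\varphi_T^*(v^*,y^{**})+\sup_{y^*}\{\alpha(y^*)-\langle y^*,y^{**}\rangle\}\ge\alpha(v^*),$$

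the inequality being due to Theorem 1(a). Moreover,

$$(v^*A)^*(w^*)+\alpha(v^*)\ge\psi(w^*,v^*)+\alpha(v^*)\ge\langle w^*,x^{**}\rangle.$$

Together with $\varphi_S^*\ge c$, inequality (4) now yields $\gamma\ge\langle x^*,x^{**}\rangle$. Thus $h^*\ge c$.

By Theorem 1(b) and the monotonicity of $M$, it remains to prove that $h^*(x^*,x)=\langle x,x^*\rangle$ implies $x^*\in M(x)$. Use (4) with $x^{**}=x$. Its first term is finite, so $x\in C$. For $y^*\in R(T)$ the biconjugate theorem then gives $\alpha(y^*)=\langle Ax,y^*\rangle$. Restricting the supremum in the definition of $\beta$ to $G(T)$, we get $\beta\ge\varphi_T(Ax,v^*)$. Hence

$$\langle x,x^*\rangle\ge\varphi_S(x,x^*-w^*)+(v^*A)^*(w^*)+\varphi_T(Ax,v^*).$$

The three terms are at least $\langle x,x^*-w^*\rangle$, $\langle x,w^*\rangle-\langle Ax,v^*\rangle$ and $\langle Ax,v^*\rangle$, respectively. These bounds add up to $\langle x,x^*\rangle$, so each of them is attained. This means that $x^*-w^*\in S(x)$, $w^*\in\partial(v^*A)(x)$ and $v^*\in T(Ax)$. ■

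We return to $A=B+F$. For the next two results, assume (RC) and fix $\bar x\in L$. Let $U$ be a closed ball centered at $\bar x$ on which $B$ is bounded and $F'$ has a Dini modulus $\omega$. We may suppose that $\omega>0$ on $(0,\infty)$. Put

$$M_p:=S+N_U+A_p^{\#}TA_p.$$

Then $M_p(p)=M(p)$ for $p\in\operatorname{int}U$.

**Lemma 5** *There are $\kappa>0$ and $\delta>0$, with $\delta$ smaller than the radius of $U$, such that the following statements hold for all $p,p'\in\overline{D(S)}\cap(\bar x+\delta\mathbb B_X)$:*

*(a) $M_p$ is maximal monotone of type (D);*

*(b) if $x^*\in M_p(x)$, $x'^*\in M_{p'}(x')$ and $\Delta:=A_p-A_{p'}$, then*

$$\langle x-x',x^*-x'^*\rangle\ge-\kappa\|\Delta(x')\|(1+\|x^*\|)-\kappa\|\Delta(x)\|(1+\|x'^*\|);$$

*(c) $\bar x\in\overline{D(M_{\bar x})}$.*

**Proof.** For $W\subseteq X$ and $n>0$, let $Q_p(W,n)$ be the set of those $q\in E$ for which

$$\varphi_S(x_1,u_1^*)+\varphi_T(A_px_1+q,y_1^*)\le n\tag{5}$$

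holds for some $(x_1,u_1^*,y_1^*)\in W\times n\mathbb B_{X^*}\times n\mathbb B_{Y^*}$. For $p=\bar x$, inequality (5) defines a multifunction $(x_1,u_1^*,y_1^*,n)\rightrightarrows q\in E$ with closed convex graph and range $\Pi_T-A_{\bar x}(\Pi_S)$. By (RC) and Theorem 2(b), $r_0\mathbb B_E\subseteq Q_{\bar x}(W,n_0)$ for some $r_0,n_0>0$ and some bounded set $W$.

We claim that $W$ can be replaced by any closed ball $U'$ centered at $\bar x$, with other constants. Choose $t\in(0,1)$ small, and then $a\in D(S)$ close to $\bar x$ and $b\in D(T)$ close to $A\bar x$, so that

$$(1-t)a+tW\subseteq U',\qquad\|b-A_{\bar x}a\|\le tr_0/2.$$

By Lemma 3, every $q\in(tr_0/2)\mathbb B_E$ has the form $(1-t)(b-A_{\bar x}a)+tq'$ with $q'\in r_0\mathbb B_E$. The convexity of the left-hand side of (5) proves the claim.

In particular, $2r\mathbb B_E\subseteq Q_{\bar x}(U,n)$ for some $r,n>0$. Choose $\delta$ so small that $\|A_p-A_{\bar x}\|\le r$ on $U$ whenever $\|p-\bar x\|\le\delta$. For $p$ as in the statement, Lemma 3 gives

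$$2r\mathbb B_E\subseteq Q_p(U,n)+r\mathbb B_E.$$

By iteration, every $q\in r\mathbb B_E$ can be written as $\sum_{k\ge1}2^{-k}q_k$ with a bounded sequence $q_k\in Q_p(U,n)$. The corresponding triples in (5) are bounded too. Forming the same series with them, and using convexity and lower semicontinuity, we find that

$$r\mathbb B_E\subseteq Q_p(U,n).\tag{6}$$

(a) The operator $S+N_U$ is of type (D), and $\varphi_{S+N_U}\le\varphi_S$ on $U\times X^*$. By (6) and Lemma 3, the set $A_p(\Pi_{S+N_U})-\Pi_T$ is a neighborhood of $0$ in $E$. So Theorem 4 applies to $S+N_U$, $T$ and $A_p$.

(b) Write $x^*=s^*+w^*$ with $s^*\in(S+N_U)(x)$, $y^*\in T(A_px)$ and $w^*\in\partial(y^*A_p)(x)$. For $q\in Q_p(U,n)$, inequality (5) implies

$$\begin{aligned}n&\ge\langle x_1-x,s^*\rangle+\langle x,u_1^*\rangle+\langle A_px_1+q-A_px,y^*\rangle+\langle A_px,y_1^*\rangle\\&\ge\langle x_1-x,x^*\rangle+\langle q,y^*\rangle-n(\|x\|+\|A_px\|).\end{aligned}\tag{7}$$

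The mappings $A_p$ are uniformly bounded on $U$. Hence (6) and (7) give $\|y^*|_E\|\le\kappa(1+\|x^*\|)$, with $\kappa$ independent of $p$, $x$ and $x^*$.

Let $y'^*$ correspond to $(x',x'^*)$ in the same way. The monotonicity of $S+N_U$ and the subgradient inequalities yield

$$\begin{aligned}\langle x-x',x^*-x'^*\rangle&\ge\langle A_px-A_px',y^*\rangle+\langle A_{p'}x'-A_{p'}x,y'^*\rangle\\&=\langle A_px-A_{p'}x',y^*-y'^*\rangle-\langle\Delta(x'),y^*\rangle+\langle\Delta(x),y'^*\rangle.\end{aligned}$$

The first term in the last line is nonnegative, and $\Delta(x),\Delta(x')\in E$ by Lemma 3. This proves (b).

(c) By the claim, there are points $x_1\in U$ arbitrarily close to $\bar x$ which satisfy (5) with $p=\bar x$, $q=0$ and some $n$. For such a point, (7) shows that $\varphi_{M_{\bar x}}(x_1,0)<\infty$. Now apply (a) and Theorem 1(c). ■

The next result passes from the linearized operator to $M$. Successive linearization goes back to Graves [8] and, for generalized equations, to Josephy [9]. In our setting each step also moves the dual variable, and the Dini condition makes these displacements summable.

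**Proposition 6** *For every $\varepsilon\in(0,1)$ there is $\rho_0>0$ with the following property. If $(x,x^*)\in G(M_{\bar x})$ and $\|x-\bar x\|<\rho_0$, then there is $(a,a^*)\in G(M)$ such that*

$$\|a-x\|\le\varepsilon\|x-\bar x\|,\qquad\|a^*-x^*\|\le\varepsilon(1+\|x^*\|).$$

**Proof.** The case $x=\bar x$ is trivial, so let $\rho:=\|x-\bar x\|>0$. Put $\theta:=\varepsilon/2$ and, for $k\ge1$,

$$\rho_k:=\theta^{k-1}\rho,\qquad\eta_k:=16\kappa\,\omega(\rho_k)/\theta.$$

We have

$$\sum_{k\ge1}\omega(\rho_k)\le\omega(\rho)+\frac1{\log(1/\theta)}\int_0^\rho\frac{\omega(t)}t\,dt,$$

and the right-hand side tends to $0$ with $\rho$. Choose $\rho_0\le\delta/2$ such that $\prod_k(1+\eta_k)\le1+\varepsilon$ whenever $\rho<\rho_0$. In particular, $\eta_k\le1$.

Starting from $x_0=\bar x$ and $(x_1,x_1^*)=(x,x^*)$, we construct pairs satisfying

$$x_k^*\in M_{x_{k-1}}(x_k),\qquad\|x_k-x_{k-1}\|\le\rho_k,\qquad\|x_{k+1}^*-x_k^*\|\le\eta_k(1+\|x_k^*\|).\tag{8}$$

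Suppose that the pairs up to index $k$ have been found. The points $x_0,\dots,x_k$ lie in $\overline{D(S)}$, within distance $2\rho\le\delta$ of $\bar x$, so Lemma 5 applies to them. Put $\mu:=1+\|x_k^*\|$. By Theorem 1(c) there is $(x_{k+1},x_{k+1}^*)\in G(M_{x_k})$ such that

$$\frac{s^2+t^2}2+\frac{\langle x_{k+1}-x_k,x_{k+1}^*-x_k^*\rangle}{\rho_{k+1}\eta_k\mu}<\frac14,\qquad s:=\frac{\|x_{k+1}-x_k\|}{\rho_{k+1}},\quad t:=\frac{\|x_{k+1}^*-x_k^*\|}{\eta_k\mu}.$$

The mapping $\Delta=A_{x_{k-1}}-A_{x_k}$ is affine, and its linear part has norm at most $\omega(\rho_k)$. By the mean value inequality,

$$\|\Delta(x_k)\|\le\rho_k\omega(\rho_k),\qquad\|\Delta(x_{k+1})\|\le(1+s)\rho_k\omega(\rho_k).$$

Also $1+\|x_{k+1}^*\|\le(1+t)\mu$ and $\rho_{k+1}\eta_k=16\kappa\rho_k\omega(\rho_k)$. Lemma 5(b) therefore gives

$$\frac{s^2+t^2}2<\frac14+\frac{2+s+t}{16}.$$

This forces $s,t<1$ and completes the induction.

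By (8), $1+\|x_{k+1}^*\|\le(1+\eta_k)(1+\|x_k^*\|)$. Hence $(x_k,x_k^*)$ converges in norm to a pair $(a,a^*)$ with

$$\|a-x\|\le\frac{\theta\rho}{1-\theta}\le\varepsilon\rho,\qquad\|a^*-x^*\|\le\Big(\prod_k(1+\eta_k)-1\Big)(1+\|x^*\|)\le\varepsilon(1+\|x^*\|).$$

We have $a\in\overline{D(S)}$, $\|a-\bar x\|\le\delta$, and $A_{x_{k-1}}\to A_a$ uniformly on $U$. Apply Lemma 5(b) with $p=x_{k-1}$ and $p'=a$, and let $k\to\infty$. It follows that $(a,a^*)$ is monotonically related to $G(M_a)$. By Lemma 5(a), $a^*\in M_a(a)=M(a)$. ■

We can now prove the main result. The last step of the proof is a local form of Simons's almost negative alignment argument (cf. [15]).

**Theorem 7** *Let $S$ and $T$ be maximal monotone operators of type (D) on Banach spaces $X$ and $Y$. Let $A=B+F$, where $B$ is $T$-convex and $F$ has a locally Dini continuous Fréchet derivative, and assume (RC). Then $M=S+A^{\#}TA$ satisfies $\overline{D(M)}=L$, and every pair monotonically related to $G(M)$ belongs to $G(M)$. In particular, $M$ is maximal monotone if and only if it is monotone.*

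**Proof.** The closed set $L$ contains $D(M)$. Lemma 5(c) and Proposition 6, applied at each point of $L$, show that $D(M)$ is dense in $L$.

Let $(z,z^*)$ be monotonically related to $G(M)$. By Ekeland's variational principle there is $\bar x\in L$ which minimizes over $L$ the convex Lipschitz function

$$g:=\|\cdot-z\|+\tfrac12\|\cdot-\bar x\|.$$

We use the preceding results at this point. The set $K:=\overline{D(M_{\bar x})}$ is bounded and convex, and it contains $\bar x$. For $x\in K$, Proposition 6 gives $\operatorname{dist}(\bar x+t(x-\bar x),L)=o(t)$ as $t\downarrow0$. Thus $g'(\bar x;x-\bar x)\ge0$, so $\bar x$ minimizes $g$ over $K$ as well.

Hence there is $n^*\in N_K(\bar x)$ with $-n^*\in\partial g(\bar x)$. The subgradient inequality at $z$ gives

$$\langle z-\bar x,n^*\rangle\ge\tfrac12\|z-\bar x\|.\tag{9}$$

If $z=\bar x$, we take $n^*=0$.

By Theorem 1(c) there are $(x_k,x_k^*)\in G(M_{\bar x})$ such that, with $e_k^*:=k^{-1}(x_k^*-z^*)-n^*$,

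$$\tfrac12\|x_k-\bar x\|^2+\tfrac12\|e_k^*\|^2+\langle x_k-\bar x,e_k^*\rangle<k^{-3}.\tag{10}$$

For each $(b,b^*)\in G(M_{\bar x})$, the relation $n^*\in N_K(\bar x)$ and monotonicity imply

$$\langle x_k-\bar x,e_k^*\rangle\ge\langle x_k-\bar x,e_k^*+n^*\rangle\ge\langle b-\bar x,e_k^*+n^*\rangle+k^{-1}\langle x_k-b,b^*-z^*\rangle.$$

Insert this in (10). Since $K$ is bounded, the sequence $(e_k^*)$ is bounded. Since $b$ may be arbitrarily close to $\bar x$, we conclude that $x_k\to\bar x$ and $e_k^*\to0$.

For large $k$, Proposition 6 provides $(a_k,a_k^*)\in G(M)$ and numbers $\varepsilon_k\to0$ with

$$\|a_k-x_k\|\le\varepsilon_k\|x_k-\bar x\|,\qquad\|a_k^*-x_k^*\|\le\varepsilon_k(1+\|x_k^*\|).\tag{11}$$

It follows that

$$0\le k^{-1}\langle a_k-z,a_k^*-z^*\rangle\longrightarrow\langle\bar x-z,n^*\rangle.$$

By (9), $z=\bar x$, and so $n^*=0$.

Suppose that $z^*\notin M(z)=M_z(z)$. As $G(M_z)$ is closed and $x_k\to z$, the numbers $k\|e_k^*\|=\|x_k^*-z^*\|$ are eventually bounded away from $0$. Hence $k^{-3}=o(\|e_k^*\|^2)$ and, by (11), $k^{-1}\|a_k^*-x_k^*\|=o(\|e_k^*\|)$. From (10) and (11) we obtain

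$$k^{-1}\langle a_k-z,a_k^*-z^*\rangle\le\big(-\tfrac12+o(1)\big)\big(\|x_k-z\|^2+\|e_k^*\|^2\big)<0$$

for large $k$. This contradiction proves that $z^*\in M(z)$. ■

For convex mappings neither differentiability nor a pointwise regularity condition is needed.

**Corollary 8** *Let $S,T$ be maximal monotone of type (D), and let $A$ be $T$-convex with*

$$0\in{}^{ic}\big(A(\operatorname{pr}_X\operatorname{dom}\varphi_S)-\operatorname{pr}_Y\operatorname{dom}\varphi_T\big).$$

*Then $S+A^{\#}TA$ is maximal monotone. If $A$ is bounded on bounded sets, this operator is of type (D).*

**Proof.** The operator $M$ is monotone, so it is maximal by Remark 1 and Theorem 7. For the second assertion fix $\bar x\in L$ and $(x^*,x^{**})$. Let $U$ be a ball centered at $\bar x$ with radius larger than $\|x^{**}-\bar x\|$. By Lemma 5(a), $M+N_U$ satisfies (2). Since $\langle n^*,a-x^{**}\rangle\ge0$ for all $n^*\in N_U(a)$, the operator $M$ satisfies (2) at $(x^*,x^{**})$. ■

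For linear $A$ this is the result (iii) of the introduction. Taking instead $B=0$, and using Lemma 3 to see that $E=Y$, we get the smooth case.

**Corollary 9** *Let $S,T$ be maximal monotone of type (D), which is no restriction on reflexive spaces. Let $A$ have a locally Dini continuous, for instance locally Hölder continuous, Fréchet derivative. Suppose that $L\ne\emptyset$ and*

$$0\in\operatorname{core}\big(Ap+A'(p)(\operatorname{co}D(S)-p)-\operatorname{co}D(T)\big)\quad\text{for all }p\in L.$$

*If $x\mapsto S(x)+A'(x)^*T(Ax)$ is monotone, then it is maximal monotone.*

**Remark 2** *(a) The operator $M$ can be monotone without $A$ being $T$-convex. By the subgradient inequality, it is enough that $S$ be strongly monotone with constant $\mu$ and that*

$$\langle F(x')-F(x)-F'(x)(x'-x),y^*\rangle\ge-\tfrac\mu2\|x'-x\|^2\quad\text{for all }x,x'\in X,\ y^*\in R(T).$$

*(b) In Theorem 7 the regularity condition cannot be omitted even at one point. Take $X=Y=\mathbb R$, $S=0$, $T=N_{(-\infty,0]}$ and $Ax=F(x)=x(x-1)^3$. Then $L=[0,1]$, and the equality in (RC) fails only at $p=1$. The operator $M$ equals $N_{[0,1]}$ except that $M(1)=\{0\}$, so it is monotone but not maximal.*

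## 4 Optimality of the Dini condition

We use three known facts. There is a Lipschitz retraction of $\ell^2$ onto its unit sphere (cf. [2]). A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space (Kirszbraun's theorem, cf. [1, Chapter 1]). Finally, $e^{-u(x-t)}$ is a positive definite kernel for every nonnegative quadratic form $u$, and every positive definite kernel has the form $(\chi(x)\,|\,\chi(t))$ for a mapping $\chi$ into a Hilbert space (cf. [1, Chapter 8]).

**Theorem 10** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(t)t^{-1}\,dt=\infty$. Then there are a separable Asplund space $X$, a Banach space $Y$, a maximal monotone operator $T$ of type (D) on $Y$ and a Fréchet differentiable mapping $A:X\to Y$ such that:*

*(a) $\|A'(x)-A'(x')\|\le C\,\omega(\|x-x'\|)$ for some constant $C$ and all $x,x'\in X$;*

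*(b) $\overline{D(T)}=Y$ and $Ap+A'(p)X-\Pi_T=Y$ for all $p\in X$;*

*(c) $A(X)\cap D(T)=\emptyset$.*

*Thus, for $S=0$ and $B=0$, condition (RC) holds with $L=X$, while $M$ has empty graph and so is monotone but not maximal.*

**Proof.** *Step 1: the space $X$.* Put $\rho_k=2^{-k}$ and, for $k\ge1$,

$$\lambda_k:=\frac{\omega(\rho_k)}{\rho_k}-\frac{\omega(\rho_{k-1})}{\rho_{k-1}}.$$

By concavity $\lambda_k\ge0$. Since $\lambda_k\rho_k=\omega(\rho_k)-\frac12\omega(\rho_{k-1})$ and $\sum\omega(\rho_k)=\infty$, the series $\sum\lambda_k\rho_k$ diverges. The indices with $\lambda_k<1$ contribute only a finite amount. From now on all indices belong to $I:=\{k:\lambda_k\ge1\}$. We have

$$\sum_k\lambda_k\rho_k=\infty,\qquad\lambda_k\rho_k\le\omega(\rho_k),\qquad\sum_{\rho_k>d}\lambda_k\le\frac{\omega(d)}d\quad(d>0).\tag{12}$$

Let $X$ be the $c_0$-sum, indexed by $I$, of copies of $(\ell^2,|\cdot|)$. Its dual is the corresponding $\ell^1$-sum, which is separable.

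*Step 2: the mapping $A$.* Define

$$u_k(x):=\sum_{j\le k}\frac{|x_j|^2}{\rho_j\rho_k},\qquad g_k:=\rho_k^2e^{-u_k},\qquad g:=\sum_k\lambda_kg_k.$$

The last series converges uniformly by (12). The quadratic forms $u_k$ satisfy

$$|x_k|^2\le\rho_k^2u_k(x)\le2\|x\|^2,\qquad u_l\ge2u_k\quad(l>k).$$

The Cauchy–Schwarz inequality for $u_k$ gives

$$\|g_k'\|\le3\rho_k\sqrt{u_k}\,e^{-u_k},\qquad\|g_k''\|\le(8u_k+4)e^{-u_k}\le5.$$

Every interval $[2^m,2^{m+1})$, $m\in\mathbb Z$, contains at most one of the numbers $u_k(x)$. Hence $\sum_k\sqrt{u_k(x)}\,e^{-u_k(x)}\le C_0$ for an absolute constant $C_0$. By (12), for all $x\in X$ and $d>0$,

$$\sum_{\rho_k\le d}\lambda_k\|g_k'(x)\|\le3C_0\,\omega(d),\qquad\sum_{\rho_k>d}\lambda_k\|g_k''(x)\|\le\frac{5\,\omega(d)}d.$$

The first estimate shows that the series of derivatives converges uniformly, so $g$ is differentiable with bounded derivative. Taking $d=\|x-x'\|$, we get

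$$\|g'(x)-g'(x')\|\le(6C_0+5)\,\omega(\|x-x'\|).$$

Let $V$ be the space of bounded real functions on $X$ with the supremum norm. Put

$$e(x):=g(x-\cdot)\in V,\qquad Y:=X\times V,\qquad Ax:=(x,e(x)).$$

The estimate for $g'$ is translation invariant. Therefore $e$ is Fréchet differentiable, with $e'(x)h=g'(x-\cdot)h$, and (a) holds.

*Step 3: a mapping without approximate fixed points.* The kernel $g(x-t)$ is positive definite, so $g(x-t)=(\chi(x)\,|\,\chi(t))$ for a bounded mapping $\chi$ of $X$ into a Hilbert space $H_2$. From $2(1-e^{-u})\ge\min\{1,u\}$ we obtain

$$\|\chi(x)-\chi(t)\|^2=2\big(g(0)-g(x-t)\big)\ge\sum_k\lambda_k\min\{\rho_k^2,|x_k-t_k|^2\}.\tag{13}$$

Let $\tau$ be a retraction of $\ell^2$ onto its unit sphere with Lipschitz constant $\Lambda\ge2$. If $\xi$ has distance $d$ from the sphere, then

$$|\xi+\tau(\xi)|\ge\max\{d,\,2-(1+\Lambda)d\}\ge\frac2{2+\Lambda}.$$

Thus the mapping given by $\sigma(x)_k:=-\rho_k\tau(x_k/\rho_k)$ satisfies

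$$|x_k-\sigma(x)_k|\ge\frac{2\rho_k}{2+\Lambda}\quad\text{for all }x\in X,\ k\in I.\tag{14}$$

Let $H_1$ be the Hilbert space of all $x$ with $\|x\|_{H_1}^2:=\Lambda^{-2}\sum\lambda_k|x_k|^2<\infty$. As $\lambda_k\ge1$, the inclusion $J_1:H_1\to X$ is continuous. The mapping $\sigma$ takes values in $H_1$ by (12), and (13) gives

$$\|\sigma(x)-\sigma(t)\|_{H_1}\le\|\chi(x)-\chi(t)\|.$$

By Kirszbraun's theorem there is a nonexpansive $\tilde\sigma:H_2\to H_1$ with $\tilde\sigma\circ\chi=\sigma$.

*Step 4: the operator $T$.* Define the continuous linear mapping $J_2:H_2\to V$ by $(J_2h)(t)=(h\,|\,\chi(t))$, and identify $H_1,H_2$ with their duals. Then $J_2\chi(x)=e(x)$ and $J_2^*\operatorname{ev}_x=\chi(x)$, where $\operatorname{ev}_x\in\mathbb B_{V^*}$ is evaluation at $x$. Let $G\subseteq Y\times Y^*$ consist of the pairs

$$\Big(\big(J_1J_1^*u^*+J_1\tilde\sigma(J_2^*v^*),\ J_2J_2^*v^*+v\big),\ (u^*,v^*)\Big),\tag{15}$$

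where $u^*\in X^*$, $v\in V$ and $v^*\in\partial\|\cdot\|(v)$.

For two such pairs, let $h_1$ and $h_2$ be the differences of the vectors $J_1^*u^*$ and of the vectors $J_2^*v^*$, respectively. Since $\tilde\sigma$ is nonexpansive and $\partial\|\cdot\|$ is monotone, the duality product of the differences is at least

$$\|h_1\|^2-\|h_1\|\|h_2\|+\|h_2\|^2\ge0.$$

So $G$ is monotone. Let $T$ be any maximal monotone extension of $G$.

Taking $v=0$ in (15), we see that $R(T)\supseteq X^*\times\mathbb B_{V^*}$. Hence $T$ satisfies inequality (2) at every $(y^*,y^{**})$ with $y^*$ in this set.

Now let $y^*=(x^*,w^*)$ with $\|w^*\|>1$. Choose $v$ with $\langle v,w^*\rangle>\|v\|$ and $v^*\in\partial\|\cdot\|(v)$, and use (15) with $u^*=0$ and with $nv$ in place of $v$. For each $y^{**}$, the product in (2) equals a constant plus $n(\|v\|-\langle v,w^*\rangle)$, which tends to $-\infty$. Consequently $T$ is of type (D) and $R(T)=X^*\times\mathbb B_{V^*}$.

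*Step 5: proof of (b) and (c).* With $v=0$ and $v^*=\operatorname{ev}_x$, formula (15) gives

$$(u^*,\operatorname{ev}_x)\in T\big(J_1J_1^*u^*+\sigma(x),\,e(x)\big)\quad\text{for all }u^*\in X^*,\ x\in X,\tag{16}$$

where $(J_1J_1^*u^*)_k=\Lambda^2u_k^*/\lambda_k$.

The form of $R(T)$ implies $\varphi_T(y+(0,v),y^*)\le\varphi_T(y,y^*)+\|v\|$. Hence

$$\Pi_T\supseteq\big(\sigma(0)+J_1J_1^*X^*\big)\times V.$$

This set is dense in $Y$, so $\overline{D(T)}=Y$ by Theorem 1(c). As the first component of $A'(p)$ is the identity, (b) follows.

Finally, suppose that $(x^*,w^*)\in T(x,e(x))$. By (16) and monotonicity,

$$\langle x-\sigma(x)-J_1J_1^*u^*,\,x^*-u^*\rangle\ge0\quad\text{for all }u^*\in X^*.$$

Put $u^*=x^*-th^*$ with $h^*\in X^*$ arbitrary, divide by $t>0$ and let $t\downarrow0$. We obtain $x-\sigma(x)=J_1J_1^*x^*$. By (14) and (12),

$$\|x^*\|=\Lambda^{-2}\sum_k\lambda_k|x_k-\sigma(x)_k|\ge\frac2{\Lambda^2(2+\Lambda)}\sum_k\lambda_k\rho_k=\infty.$$

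This contradiction proves (c). ■

**Remark 3** *Theorems 7 and 10 together show that a concave modulus of continuity for $F'$ guarantees the conclusion of Theorem 7 in all Banach spaces if and only if it satisfies the Dini condition. The spaces in Theorem 10 are not reflexive. We do not know whether mere continuity of $F'$ is enough when $X$ and $Y$ are Hilbert spaces.*
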